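# A Sharp Lower Bound for the Multiplier in Pontryagin's Principle for Conic Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the heat equation for a vector-valued state that a variational inequality keeps in a closed convex cone $K$ with nonempty interior. For the half-line, Bergounioux and Zidani wrote Pontryagin's principle with a Radon measure as multiplier, and suggested the same form for more general inequalities. We prove that a nondegenerate principle of this form holds for all data if and only if $K$ is polyhedral. Without reaction term and additional state constraints, we also find the best bound for the mass of the multiplier: it is given by the lengths of paths of successive projections onto tangent hyperplanes of $K$. For the cone of positive semidefinite $2\times2$ matrices, the principle fails even for a quadratic cost without control constraints.

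**Keywords:** variational inequalities, Pontryagin principle, measure multipliers, alternating projections

**AMS subject classification.** 49K20, 49J40, 35K86

## 1. Introduction

This paper determines the conic constraints for which the multiplier in Pontryagin's principle is always a measure. The state $y$ takes values in $\mathbb R^m$ and solves

$$\partial_ty-\Delta y+f(y)+\partial\varphi(y)\ni u+h\quad\text{in }Q=\Omega\times(0,T),\tag{1.1a}$$
$$y=0\ \text{ on }\Sigma=\partial\Omega\times(0,T),\qquad y(0)=y_o\ \text{ in }\Omega,\tag{1.1b}$$

where $\varphi$ is the indicator function of a closed convex set $K\subset\mathbb R^m$ and $h$ is a given source. The constraints are

$$u\in U_{ad}=\{u\in L^p(Q):u(x,t)\in\mathcal K_U(x,t)\text{ a.e.}\},\qquad \Phi(y)\in\mathcal C.\tag{1.2}$$

Problem $(\mathcal P)$ is to minimize, subject to (1.1) and (1.2),

$$J(y,u)=\int_QF(x,t,y,u)\,dx\,dt+\int_\Omega L(x,y(x,T))\,dx.\tag{1.3}$$

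For $K=[0,\infty)$ this is the problem of Bergounioux and Zidani [4]. The scalar case has been studied widely: see Barbu [2], Bonnans–Tiba [6], Bonnans–Casas [5], Bergounioux–Mignot [3], Christof [10] and Neitzel–Wachsmuth [16]. The reformulation in [4] replaces the inequality by sign constraints and the condition $\int_Qy\,\xi=0$ on a slack variable $\xi$. It makes sense for any cone, and the conclusion of [4] proposes to carry the resulting form of the multipliers over to more general inequalities.

For vector-valued Allen–Cahn inequalities, Farshbaf-Shaker and Hecht [13] derive generalized first order conditions by regularization. For sweeping processes, the finite-dimensional analogue, adjoint arcs of bounded variation are known for sets defined by smooth inequalities with a diagonally dominant Gram matrix [9, 11, 17]. We know of no published characterization of the cones that admit measure multipliers.

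Our main result is a lower bound (Theorem 4.1). To a cone $K$ with nonempty interior we attach a number $\Lambda(K)$, which is finite exactly when $K$ is polyhedral. The ratio between the mass of the multiplier and $\|F_y\|_{L^1}$ can be forced above any number smaller than $\Lambda(K)$. For every nonpolyhedral such cone, there is a problem with a unique, smooth solution that has no measure multiplier in qualified form. Theorem 4.2 shows that the bound is exact, and gives a Pontryagin principle with state constraints for every polyhedron, with no condition on its angles.

The problems in Theorem 4.1 use the freedom allowed in [4]: the control sets vary, and the cost is discontinuous in time and only Lipschitz in $u$. Section 5.1 gives an example with a quadratic cost and no control constraint, in which the optimal control turns infinitely often. Section 5.2 shows that, unlike in finite dimensions, a $C^2$ boundary does not suffice for a general convex set.

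The lower bound comes from pressing the state briefly against $\partial K$, which acts on perturbations almost as an orthogonal projection. The upper bound combines Ekeland's principle and diffuse perturbations, as in [4], with penalization, as in [2, 5]. We test the penalized adjoint system with the gradient of a seminorm adapted to products of projections. Such norms are known from the Skorokhod problem [12] and from discrete linear inclusions [18].

## 2. Assumptions

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^\infty$ boundary, and let $2\le p<\infty$ with $p>\frac n2+1$. We usually omit the target $\mathbb R^m$ from the names of function spaces.

**(A1)** $K$ is closed and convex, $0\in K$, and $y_o\in W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$ takes values in $K$.

**(A2)** $f:\mathbb R^m\to\mathbb R^m$ is $C^1$ and globally Lipschitz, and $h\in L^p(Q)$.

**(A3)** $F$ and $L$ are differentiable in $y$. The functions $F,F_y,L,L_y$ are measurable in $(x,t)$ and continuous in the other variables, and

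$$|F|+|F_y|\le(M_1(x,t)+|u|^p)\,\varpi(|y|),\qquad |L|+|L_y|\le M_2(x)\,\varpi(|y|),$$

with $M_1,M_2$ integrable and $\varpi$ nondecreasing.

**(A4)** $\mathcal K_U$ is a measurable multifunction with nonempty closed values in $\mathbb R^m$.

**(A5)** $\Phi:C(\overline Q;\mathbb R^m)\to C(\overline Q;\mathbb R)$ is $C^1$, and $\mathcal C$ is closed, convex and of finite codimension.

"No state constraint" means that $\mathcal C$ is the whole space. We write $\mathcal L=\partial_t-\Delta$ and $\mathcal L^*=-\partial_t-\Delta$, and set

$$Z=\{z\in W^{2,1,p}(Q):z|_\Sigma=0,\ z(0)=0\}.$$

Recall that $\mathcal L:Z\to L^p(Q)$ is an isomorphism and that $W^{2,1,p}(Q)$ embeds compactly in $C(\overline Q)$. For $\mu\in\mathcal M(\overline Q)$, $\|\mu\|$ is the total variation with respect to the Euclidean norm.

## 3. Solutions of the Variational Inequality

A solution of (1.1) is a function $y\in W^{2,1,p}(Q)$ that satisfies (1.1b) and, for some $\xi\in L^p(Q)$,

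$$\mathcal Ly+f(y)=u+h+\xi,\qquad y\in K,\qquad \xi\cdot(z-y)\ge0\ \ \forall z\in K,\quad\text{a.e. in }Q.\tag{3.1}$$

Let $\psi$ be a convex function with $C^{-1}\operatorname{dist}(\cdot,K)\le\psi\le C\operatorname{dist}(\cdot,K)$, such that $\psi^2/2$ has a globally Lipschitz gradient $\beta$. The distance itself is an example. For $0<\varepsilon\le1$ let $\beta_\varepsilon$ be a Lipschitz map with $|\beta_\varepsilon-\beta/\varepsilon|\le C\varepsilon$. Denote by $S_\varepsilon u$ the solution of

$$\mathcal Ly+f(y)+\beta_\varepsilon(y)=u+h$$

with the conditions (1.1b). The next result follows the classical method of [7].

**Theorem 3.1.** *Under (A1) and (A2), problem (1.1) has a unique solution $Su$ for each $u\in L^p(Q)$. The map $S$ is continuous into $C(\overline Q)$. For $u$ in a bounded set, $Su$ and $S_\varepsilon u$ are bounded in $W^{2,1,p}(Q)$, and $S_\varepsilon u\to Su$ in $C(\overline Q)$ uniformly in $u$.*

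*Proof.* Let $y=S_\varepsilon u$. Outside $K$, convexity gives $C^{-1}\le|\nabla\psi|\le C$. Test the equation on $Q_t=\Omega\times(0,t)$ with $\nabla(\psi^p/p)(y)$. The contribution of $\mathcal Ly$ is nonnegative, because $\psi^p$ is convex and vanishes on $K$. Hölder's inequality gives

$$\varepsilon^{-1}\|\psi(y)\|_{L^p(Q_t)}\le C\big(1+\|u\|_{L^p(Q)}+\|y\|_{L^p(Q_t)}\big).$$

Maximal regularity and Gronwall's lemma now bound $y$ in $W^{2,1,p}(Q)$.

Let $u_j\rightharpoonup u$ and $\varepsilon_j\to0$. Along a subsequence, $y_j=S_{\varepsilon_j}u_j$ converges uniformly and $-\beta_{\varepsilon_j}(y_j)$ converges weakly. The limits satisfy (3.1), since $\psi(y_j)\to0$ and $\beta(y_j)\cdot(z-y_j)\le0$ for $z\in K$. Uniqueness follows from monotonicity and Gronwall's lemma. The same compactness argument gives $Su_j\to Su$ uniformly. These two convergence statements imply the last assertion. ∎

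**Lemma 3.1.** *(i) Every solution satisfies $\xi\cdot\mathcal Ly\le0$ a.e.*

*(ii) If $f=0$, the differences $w=Su-S\bar u$ and $v=u-\bar u$ satisfy*

$$|w(t)|\le e^{(t-s)\Delta}|w(s)|+\int_s^te^{(t-r)\Delta}|v(r)|\,dr,\qquad s\le t.$$

*Proof.* (i) At almost every $(x,t)$, $y$ is differentiable in time and has a second order Taylor expansion in space. The latter holds a.e. for $W^{2,p}$ functions with $p>n/2$ [8]. The scalar function $\xi(x,t)\cdot y(\cdot,\cdot)$ has a minimum at $(x,t)$. Its time derivative there is therefore zero, and its Laplacian is nonnegative.

(ii) Since $(\xi-\bar\xi)\cdot w\le0$, we have $\mathcal L\big(\sqrt{\delta^2+|w|^2}-\delta\big)\le|v|$. Apply the comparison principle and let $\delta\to0$. ∎

## 4. Optimal Control of the Conic Obstacle Problem

### 4.1. The cone and its projection paths

For a unit vector $a$ put $P_ac=c-(a\cdot c)a$. Given a set $\mathcal A$ of unit vectors, a *path* is a finite sequence $c_0,\dots,c_l$ with $c_k=P_{a_k}c_{k-1}$ and $a_k\in\mathcal A$. Its length is $\sum_k|c_k-c_{k-1}|$. Let $\ell(c)$ be the supremum of the lengths of paths starting at $c$, and put

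$$\Lambda(\mathcal A)=\sup_{|c|=1}\ell(c).$$

The following lemma is known (see [14, 18]). We include a proof by induction on the number of projections, in the manner of [1].

**Lemma 4.1.** *If $\mathcal A$ is finite, then $\Lambda(\mathcal A)<\infty$, and $\ell$ is a seminorm with*

$$\ell(c)\ge|a\cdot c|+\ell(P_ac)\qquad(a\in\mathcal A).\tag{4.1}$$

*Proof.* We show by induction on the size of $\mathcal A$ that every path has length at most $C|c_0|$ and satisfies

$$|c_l-c_0|^2\le C(|c_0|^2-|c_l|^2).$$

This is trivial for the empty set. The component orthogonal to $\mathcal A$ is constant along a path, so we may assume $c_0\in\operatorname{span}\mathcal A$.

Cut the path into consecutive rounds, each ending as soon as it has used every vector of $\mathcal A$, followed by a remainder that omits some vector. Consider a round from $c_i$ to $c_j$. The induction hypothesis applies to all of it but the last step, and Pythagoras' theorem applies to that step. So the round has length at most $C|c_i|$, and

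$$|c_k-c_i|^2\le C(|c_i|^2-|c_j|^2)\qquad(i\le k\le j).$$

Each $a\in\mathcal A$ is orthogonal to one of these $c_k$, and $\max_a|a\cdot c|$ is a norm on $\operatorname{span}\mathcal A$. Hence $|c_j|\le\gamma|c_i|$ with a fixed $\gamma<1$. A geometric series now bounds the total length. The second estimate follows from $|c_l|\le\gamma|c_0|$ if there is at least one round, and from the induction hypothesis otherwise.

Finally, $\ell$ is a supremum of seminorms. Prefixing one step to a path gives (4.1). ∎

Call $K$ a *solid cone* if it is a closed convex cone with nonempty interior and $K\ne\mathbb R^m$. Let $K^*=\{\xi:\xi\cdot z\ge0\ \forall z\in K\}$. For a cone, the last condition in (3.1) means $\xi\in K^*$ and $\xi\cdot y=0$.

Let $\mathcal A(K)$ be the set of unit vectors $a$ such that $\overline B(b+Ra,R)\subset K$ for some $b\in\partial K$ and $R>0$. The only supporting hyperplane at $b$ is then the tangent plane of this ball, so $a\in K^*$ and $a\cdot b=0$. We define $\Lambda(K)=\Lambda(\mathcal A(K))$.

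**Lemma 4.2.** *A solid cone satisfies $K=\{z:a\cdot z\ge0\ \forall a\in\mathcal A(K)\}$. Moreover, $\Lambda(K)<\infty$ if and only if $K$ is polyhedral.*

*Proof.* Let $z\notin K$ and $e\in\operatorname{int}K$. The segment $z_s=(1-s)e+sz$ meets $\partial K$ at some $s_0\in(0,1)$. For $s<s_0$ let $b$ be a boundary point nearest to $z_s$. Then $a=(z_s-b)/|z_s-b|$ belongs to $\mathcal A(K)$, and

$$s\,a\cdot z=|z_s-b|-(1-s)\,a\cdot e\le|z_s-b|-(1-s_0)\operatorname{dist}(e,\partial K).$$

This is negative for $s$ close to $s_0$, which proves the first claim.

Thus $K$ is polyhedral if $\mathcal A(K)$ is finite. The converse follows from the uniqueness of the supporting hyperplane at $b$.

If $\mathcal A(K)$ is infinite, it contains two vectors at an arbitrarily small angle $\vartheta>0$. Start from a unit vector in their plane, orthogonal to one of them, and alternate the two projections. The lengths tend to $\sin\vartheta/(1-\cos\vartheta)$. So $\Lambda(K)=\infty$. The finite case is Lemma 4.1. ∎

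For example, $\Lambda=\sqrt m$ for the orthant. For a planar wedge whose boundary lines meet at the angle $\vartheta\in(0,\pi/2]$, we have $\Lambda=1/\sin(\vartheta/2)$.

### 4.2. Pontryagin principle

Let $(\bar y,\bar u)$ solve $(\mathcal P)$, with slack variable $\bar\xi$. We say that *the principle holds* if there are $\nu\ge0$, $q\in L^{p'}(Q)$, a real measure $\theta$ and a vector measure $\mu$ on $\overline Q$ such that

$$(\nu,\theta)\ne0,\qquad\langle\theta,g-\Phi(\bar y)\rangle\le0\quad\forall g\in\mathcal C,\tag{4.2a}$$

$$\int_Qq\cdot(\mathcal Lz+f'(\bar y)z)=\nu J_y(\bar y,\bar u)z+\langle\theta,\Phi'(\bar y)z\rangle+\langle\mu,z\rangle\quad\forall z\in Z,\tag{4.2b}$$

$$\bar u(x,t)\text{ minimizes }\ \nu F(x,t,\bar y(x,t),u)+q(x,t)\cdot u\ \text{ over }u\in\mathcal K_U(x,t),\ \text{a.e.}\tag{4.2c}$$

Without state constraint, $\theta=0$ and we normalize $\nu=1$.

*Remark 4.1.* Our $\mu$ corresponds to $\bar\mu+\bar\lambda\bar\xi$ in [4, Theorem 4.2]. That theorem only requires $(\bar\nu,\bar\lambda,\bar\mu,\bar\theta)\neq0$. Every feasible pair satisfies its conditions with $\bar\lambda=1$, $\bar\mu=-\bar\xi$ and $\bar\nu,\bar\theta,\bar q$ all zero. This is why we require (4.2a). We impose no sign or support condition on $\mu$, so the lower bound also applies to every system that adds such conditions.

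**Theorem 4.1 (Lower bound).** *Let $K$ be a solid cone. Take $f,h,y_o,L$ equal to zero, and no state constraint.*

*(i) For every $M<\Lambda(K)$ there are $F$ and $\mathcal K_U$ satisfying (A3) and (A4) such that $(\mathcal P)$ has a unique solution, $F_y\ne0$, and every solution of (4.2) with $\nu=1$ satisfies*

$$\|\mu\|\ge M\|F_y(\cdot,\bar y,\bar u)\|_{L^1(Q)}.$$

*(ii) If $K$ is not polyhedral, there are such $F$ and $\mathcal K_U$ for which $(\mathcal P)$ has a unique solution, with $\bar y,\bar u,\bar\xi\in C^\infty(\overline Q)$, and the principle fails. More precisely, if $q\in L^1_{loc}(Q)$ satisfies (4.2c) with $\nu=1$, then $\mathcal L^*q$ is not a locally finite measure in $Q$.*

**Theorem 4.2 (Upper bound).** *Assume (A1)–(A5), with $K=\{z:a_i\cdot z+d_i\ge0,\ 1\le i\le N\}$ and $|a_i|=1$. The principle holds at every solution of $(\mathcal P)$, with real measures $\mu_i$ such that*

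$$\mu=\sum_i\mu_ia_i,\qquad\operatorname{supp}\mu_i\subset\{a_i\cdot\bar y+d_i=0\},\qquad q\cdot\bar\xi=0\ \text{ a.e.}\tag{4.3}$$

*If $f=0$ and there is no state constraint, one can take $\nu=1$ and*

$$\sum_i\|\mu_i\|\le\Lambda(\{a_1,\dots,a_N\})\big(\|F_y\|_{L^1(Q)}+\|L_y\|_{L^1(\Omega)}\big),\tag{4.4}$$

*where the derivatives are evaluated at the solution.*

By Lemma 4.2, a polyhedral solid cone can be described by the vectors of $\mathcal A(K)$. The two theorems therefore give the following.

**Corollary 4.1.** *For a solid cone $K$, the principle holds at every solution of every problem satisfying (A1)–(A5) if and only if $K$ is polyhedral. In that case, for $f=0$ and without state constraint, $\Lambda(K)$ is the smallest constant $M$ for which one can always achieve $\|\mu\|\le M(\|F_y\|_{L^1}+\|L_y\|_{L^1})$.*

### 4.3. Proof of Theorem 4.1

*Step 1: Normalization.* Let $\phi>0$ be the first Dirichlet eigenfunction, with eigenvalue $\lambda_1$ and $\|\phi\|_{L^2}=1$. Since $K$ is a cone, multiplying $y,u,\xi$ by $e^{\lambda_1t}$ turns (3.1) into

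$$y_t+By=u+\xi,\qquad y\in K,\quad\xi\in K^*,\quad y\cdot\xi=0,\tag{4.5}$$

where $B=-\Delta-\lambda_1\ge0$ and $B\phi=0$. We define the states, costs and control sets in these variables, and keep $q$ and $\mu$ in the original ones.

Put $\|g\|_\phi=\int_\Omega\phi|g|$ and $\|g\|_*=\operatorname{ess\,sup}|g|/\phi$. By Lemma 3.1(ii), the differences $w$ of two states and $v$ of their controls satisfy, in either norm,

$$\|w(t)\|\le\|w(s)\|+\int_s^t\|v(r)\|\,dr.\tag{4.6}$$

If $v=0$ on $(s,t)$, we also have

$$\|w(t)\|_*\le C_{t-s}\|w(s)\|_\phi.\tag{4.7}$$

Indeed, by parabolic smoothing and Hopf's lemma, the semigroup maps $L^2$ boundedly into the norm $\|\cdot\|_*$. By duality it maps the norm $\|\cdot\|_\phi$ boundedly into $L^2$.

We write $W(t)=\int_\Omega\phi\,w(t)$. A *reference pair* is a pair of smooth curves $Y(t)\in K$, $\Xi(t)\in K^*$ with $Y\cdot\Xi=0$. It gives the solution $\bar y=\phi Y$, $\bar\xi=\phi\,\Xi$, $\bar u=\phi(Y'-\Xi)$ of (4.5). Fix $e\in\operatorname{int}K$.

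*Step 2: One projection.*

**Lemma 4.3.** *Let $a\in\mathcal A(K)$, $s_0<s_1$ and $\eta>0$. There are $\delta_0>0$ and a reference pair on $[s_0,s_1]$, equal to $(e,0)$ near both ends, with the following property. If $y$ solves (4.5) with the control $\bar u$, and $w=y-\bar y$ satisfies $\|w(s_0)\|_*\le\delta_0$, then*

$$|W(s_1)-P_aW(s_0)|\le\eta\|w(s_0)\|_\phi.$$

*Proof.* Take $b$ and $R$ as in the definition of $\mathcal A(K)$, and decrease $R$ so that $2R\le\operatorname{dist}(e,\partial K)$. By convexity, $\overline B(Y+Ra,R)\subset K$ for every $Y$ on the segment $[e,b]$. For such $Y$ and $\xi\in K^*$ we get $\xi\cdot Y\ge R(|\xi|-a\cdot\xi)$. Hence

$$|P_a\xi|^2\le\frac2R|\xi|\,(\xi\cdot Y),\qquad\text{and also}\qquad 2R|\xi|\le\xi\cdot e.\tag{4.8}$$

Let $s'$ be the midpoint of $[s_0,s_1]$. Choose a smooth curve $Y(t)\in[e,b]$ that equals $e$ on $[s_0,s']$ and near $s_1$, and equals $b$ on an interval $I'$. Put $\Xi=\iota\chi(t)a$, where $0\le\chi\in C_c^\infty(I')$ and $\int\chi=1$. The number $\iota>0$ is chosen below.

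Take $\delta_0<2R$. On $[s_0,s']$, (4.6) shows that $y\in\operatorname{int}K$. So $\xi=0$ and $W$ is constant there. By (4.6) and (4.7),

$$\delta:=\|w(s')\|_*\le\min\{\delta_0,\ C\|w(s_0)\|_\phi\},$$

and $|w|\le\delta\phi$ on $[s',s_1]$. Double integrals below are over $\Omega\times(s',s_1)$. Constants do not depend on $\iota$ or $\delta$.

Testing the equation for $w$ with $w$ gives

$$\iint(\xi\cdot\bar y+\bar\xi\cdot y)\le\delta^2/2,\tag{4.9}$$

where both terms are nonnegative. We have $W'=\int_\Omega\phi\xi-\Xi$ and $|W|\le\delta$. Taking the scalar product with $e$ and using (4.8) yields $\iint\phi|\xi|\le C(\iota+\delta)$. Then (4.8), (4.9) and the Cauchy–Schwarz inequality give

$$|P_aW(s_1)-P_aW(s_0)|\le X:=\iint\phi|P_a\xi|\le C(\iota+\delta)^{1/2}\delta.\tag{4.10}$$

It remains to estimate $z=a\cdot w$. On $I'$ we have $0\le z\le\delta\phi$, and (4.9) gives $\iota\int\chi\,(a\cdot W)\,dt\le\delta^2/2$. So there is $t^*\in I'$ with $\|z(t^*)\|_{L^2}^2\le\delta^3/(2\iota)$. Moreover,

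$$z(z_t+Bz)=w\cdot(\xi-\bar\xi)-P_aw\cdot P_a\xi\le\delta\phi|P_a\xi|.$$

Integrating from $t^*$ to $s_1$, we obtain

$$|a\cdot W(s_1)|^2\le\|z(s_1)\|_{L^2}^2\le\frac{\delta^3}{2\iota}+2\delta X.\tag{4.11}$$

Choose first $\iota$ and then $\delta_0$ small. By (4.10) and (4.11), $|W(s_1)-P_aW(s_0)|$ is then at most an arbitrarily small multiple of $\delta$, and $\delta\le C\|w(s_0)\|_\phi$. ∎

*Step 3: One path.* Fix a path $c_k=P_{a_k}c_{k-1}$, $1\le k\le l$, with $a_k\in\mathcal A(K)$ and $|c_0|=1$. Fix also $\eta>0$ and an interval $I=(t_0,t_1)\subset(0,T)$. In a compact part of $I$ place adjacent intervals in the order

$$I_l,\ \Gamma_l,\ I_{l-1},\ \dots,\ \Gamma_1,\ I_0,\ O.$$

On $\Gamma_k$ use the pair of Lemma 4.3 for the vector $a_k$ and the tolerance $\eta/l$. On the $I_k$ and on $O$ use $(e,0)$. Before $I_l$ and after $O$, let $\Xi=0$ and let $Y$ move smoothly along $[0,e]$, so that the pair has compact support in $I$.

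Let $\mathcal K_U=\overline B(\bar u,\rho\phi)$ for $t\in\bigcup_kI_k$, and $\mathcal K_U=\{\bar u\}$ otherwise. With $0\le g\in C_c^\infty(O)$ and $\int g=1$, define the running cost

$$\widetilde F=\phi(x)\Big[g(t)\,c_0\cdot y+\sum_{k=0}^l\mathbf 1_{I_k}(t)\big(2\eta|u-\bar u|-c_k\cdot(u-\bar u)\big)\Big].$$

In the original variables the cost is $F(x,t,y,u)=\widetilde F(x,t,e^{\lambda_1t}y,e^{\lambda_1t}u)$.

Let $u=\bar u+v$ be admissible and put $V=\int_I\|v\|_\phi\,dt$. By (4.6), $\|w\|_*\le\rho T$ and $\|w\|_\phi\le V$. For small $\rho$, Lemma 4.3 applies on every $\Gamma_k$, and $\xi=0$ on the $I_k$ and on $O$. Thus $W'=\int_\Omega\phi v$ on $I_k$, and $W$ is constant on $O$. Since $c_{k-1}\cdot P_{a_k}W=c_k\cdot W$, summation over $k$ gives

$$\Big|c_0\cdot W|_O-\sum_k\int_{I_k}\!\int_\Omega\phi\,c_k\cdot v\Big|\le\eta V.$$

Consequently

$$J(y,u)-J(\bar y,\bar u)\ge\eta V,\tag{4.12}$$

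and $\bar u$ is the unique optimal control. By homogeneity, (4.12) remains true when $Y,\Xi,\rho$ are multiplied by a common positive factor.

On $I_k$ the control $\bar u$ is the centre of the ball $\mathcal K_U$. So (4.2c) with $\nu=1$ forces

$$|e^{-\lambda_1t}q-\phi\,c_k|\le2\eta\phi\quad\text{a.e. in }\Omega\times I_k.\tag{4.13}$$

*Step 4: Proof of (i).* For $t>t_0$ let $\chi(t)=e^{(t-t_0)\Delta}1$. Then $0\le\chi\le1$, and

$$\int_\Omega e^{\lambda_1t}\phi\,\chi(t)=m_0:=e^{\lambda_1t_0}\int_\Omega\phi.$$

Test (4.2b) with $z=\chi\,\zeta(t)$, where $\zeta$ is a smooth vector function with $|\zeta|\le1$ and compact support in $(t_0,\inf O)$. On this interval $F_y=0$, and $\mathcal Lz=\chi\zeta'$. Hence the essential variation of $t\mapsto\int_\Omega q\chi$ there is at most $\|\mu\|$. By (4.13),

$$\|\mu\|\ge m_0\Big(\sum_k|c_k-c_{k-1}|-4l\eta\Big).$$

On the other hand, $0<\|F_y\|_{L^1}\le m_0e^{\lambda_1|I|}$. Choose a path of length greater than $M$, and then $\eta$ and $|I|$ small. This proves (i).

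*Step 5: Proof of (ii).* Take disjoint intervals $I^1<I^2<\cdots$ that accumulate at $T/2$. By Lemma 4.2, $\Lambda(K)=\infty$. Set $\omega_1=1$. Given $\omega_j$, choose a path from a unit vector with length at least $2/\omega_j$. Let $l_j$ be its number of steps, and put

$$\eta_j=\frac1{4l_j},\qquad\omega_{j+1}=\frac{\omega_j\eta_j}4.$$

Then $\sum_{i>j}\omega_i\le\omega_j\eta_j/2$.

Apply Step 3 on each $I^j$. Scale the $j$th construction so that $\rho\le1$ and the reference pair has $C^j$ norm at most $2^{-j}$. The sum of these pairs is a smooth reference pair on $[0,T]$. Use the corresponding control sets and the cost $\sum_j\omega_j\widetilde F_j$. This cost satisfies (A3), because $\sum_j\omega_j<\infty$.

Let $\bar u+v$ be admissible, with state $y$. Put $v_j=\mathbf 1_{I^j}v$ and $V_j=\int\|v_j\|_\phi\,dt$. By (4.6), on $I^j$ the state $y$ differs from the state of $\bar u+v_j$ by at most $\sum_{i<j}V_i$ in the norm $\|\cdot\|_\phi$. So (4.12) gives

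$$J(y,\bar u+v)-J(\bar y,\bar u)\ge\sum_j\omega_j\Big(\eta_jV_j-\sum_{i<j}V_i\Big)\ge\frac12\sum_j\omega_j\eta_jV_j.$$

Thus $\bar u$ is the unique optimal control.

Suppose that $q\in L^1_{loc}(Q)$ satisfies (4.2c) and that $\mathcal L^*q$ is a locally finite measure. Take $0\le\chi\in C_c^\infty(\Omega)$ with $\int\chi\phi=1$. Then $t\mapsto e^{-\lambda_1t}\int_\Omega q\chi$ has finite essential variation near $T/2$. But (4.13), now with the factor $\omega_j$ on $c_k$ and $\eta_j$, shows that its variation on each $I^j$ is at least

$$\omega_j(2/\omega_j-4l_j\eta_j)\ge1.$$

This is a contradiction. ∎

### 4.4. Proof of Theorem 4.2

Let $\ell$ and $\Lambda$ be associated with $\{a_1,\dots,a_N\}$.

*Step 1: An estimate for adjoint systems.* Let $E$ be a bounded matrix field on $Q$ and let $0\le b_i\in L^\infty(Q)$. The operator

$$\mathcal Tz=\mathcal Lz+Ez+\sum_ib_i(a_i\cdot z)a_i$$

is an isomorphism from $Z$ onto $L^p(Q)$. For $G\in\mathcal M(\overline Q)$, define $q\in L^{p'}(Q)$ by $\int_Qq\cdot\mathcal Tz=\langle G,z\rangle$ for all $z\in Z$.

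**Lemma 4.4.** *With $C$ depending only on $T$ and a bound for $\|E\|_\infty$,*

$$\|q\|_{L^1}\le C\|G\|,\qquad\sum_i\|b_i\,a_i\cdot q\|_{L^1}\le\Lambda\big(\|G\|+\|E\|_\infty\|q\|_{L^1}\big).$$

*Proof.* Suppose first that $G\in L^\infty(Q)$. Then $q$ is the strong solution of

$$\mathcal L^*q+\sum_ib_i(a_i\cdot q)a_i=G-E^\top q,\qquad q|_\Sigma=0,\quad q(T)=0.$$

Test with $q/\sqrt{\delta^2+|q|^2}$, let $\delta\to0$ and apply Gronwall's lemma. This gives the first estimate.

Let $\ell_\delta$ be the convolution of $\ell$ with an even mollifier supported in $\overline B(0,\delta)$. It is convex and minimal at $0$, with $|\nabla\ell_\delta|\le\Lambda$ and $|\ell_\delta-\ell|\le\Lambda\delta$. In particular, $\int_Q\mathcal L^*q\cdot\nabla\ell_\delta(q)\ge0$. By convexity and (4.1),

$$(a_i\cdot q)\,a_i\cdot\nabla\ell_\delta(q)\ge\ell_\delta(q)-\ell_\delta(P_{a_i}q)\ge|a_i\cdot q|-2\Lambda\delta.$$

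Testing with $\nabla\ell_\delta(q)$ and letting $\delta\to0$ gives the second estimate.

A general $G$ is the weak-\* limit of bounded functions whose $L^1$ norms are at most $\|G\|$. The map $G\mapsto q$ is the adjoint of the compact operator $\mathcal T^{-1}:L^p(Q)\to C(\overline Q)$. So the corresponding solutions converge in $L^{p'}(Q)$, and both estimates persist. ∎

*Step 2: Penalized problems.* Write $g_i(z)=a_i\cdot z+d_i$ and $\psi^2=\sum_i\min(g_i,0)^2$. By Hoffman's error bound for linear inequalities, $\psi$ is comparable to $\operatorname{dist}(\cdot,K)$. Choose a concave $C^1$ function $\gamma_\varepsilon$ that vanishes on $[0,\infty)$, with $0\le\gamma_\varepsilon'\le1$ and $|\gamma_\varepsilon(s)-\min(s,0)|\le\varepsilon^2$. Theorem 3.1 applies to

$$\beta_\varepsilon(z)=\varepsilon^{-1}\sum_i\gamma_\varepsilon(g_i(z))a_i.$$

As in [4], we use the set $U_k=\{u\in U_{ad}:|u-\bar u|\le k\}$ with the complete metric $d(u,v)=|\{u\ne v\}|$. We also give $C(\overline Q;\mathbb R)$ an equivalent norm with strictly convex dual. The distance $\delta_{\mathcal C}$ to $\mathcal C$ is then Gâteaux differentiable outside $\mathcal C$, with gradient of norm one. Put $\sigma_k=k^{-2p}$ and

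$$J_k(y,u)=\Big\{\big[(J(y,u)-J(\bar y,\bar u)+\sigma_k^2)^+\big]^2+\delta_{\mathcal C}(\Phi(y))^2\Big\}^{1/2}.$$

The function $u\mapsto J_k(Su,u)$ is continuous and strictly positive on $U_k$, and equals $\sigma_k^2$ at $\bar u$. Ekeland's principle gives $\hat u_k$ with $d(\hat u_k,\bar u)\le\sigma_k$ that minimizes $J_k(Su,u)+\sigma_kd(u,\hat u_k)$.

Replacing $S$ by $S_\varepsilon$ changes this function by $o(1)$ as $\varepsilon\to0$, uniformly on $U_k$. Apply Ekeland's principle again, with slope $\sigma_k$, to the modified function. The resulting points converge to $\hat u_k$ as $\varepsilon\to0$. For a small enough $\varepsilon_k\le1/k$ we thus obtain $u_k\in U_k$ and $y_k=S_{\varepsilon_k}u_k$ with $d(u_k,\bar u)\le2\sigma_k$ and

$$0<J_k(y_k,u_k)\le J_k(S_{\varepsilon_k}u,u)+2\sigma_kd(u,u_k)\qquad\forall u\in U_k.\tag{4.14}$$

Then $u_k\to\bar u$ in $L^p$. By Theorem 3.1, $y_k\to\bar y$ uniformly and weakly in $W^{2,1,p}$. Hence $-\beta_{\varepsilon_k}(y_k)\rightharpoonup\bar\xi$ in $L^p$.

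*Step 3: Diffuse perturbations.* Fix $v\in U_k$ and $\rho\in(0,1)$. Choose sets $D_j\subset Q$ with $\mathbf 1_{D_j}\to\rho$ weak-\* in $L^\infty$, and insert $u_k+\mathbf 1_{D_j}(v-u_k)$ in (4.14). The states converge uniformly to $y^\rho=S_{\varepsilon_k}(u_k+\rho(v-u_k))$. The costs converge to $(1-\rho)J(y^\rho,u_k)+\rho J(y^\rho,v)$, and $|D_j|\to\rho|Q|$.

The derivative $z$ of $y^\rho$ at $\rho=0$ solves $\mathcal Tz=v-u_k$, with

$$E=f'(y_k),\qquad b_i=\varepsilon_k^{-1}\gamma'_{\varepsilon_k}(g_i(y_k)).$$

Since $J_k(y_k,u_k)>0$, we may differentiate the limiting inequality at $\rho=0$. Let $\nu_k$ and $\theta_k$ be the derivatives of $J_k$ with respect to the values of $J$ and $\Phi$. They do not depend on $v$, and

$$\nu_k\ge0,\qquad\nu_k^2+|\theta_k|^2=1,\qquad\langle\theta_k,g-\Phi(y_k)\rangle\le0\quad\forall g\in\mathcal C.$$

Let $q_k$ correspond, as in Step 1, to $G_k=\nu_kJ_y(y_k,u_k)+\Phi'(y_k)^*\theta_k$. The differentiated inequality reads

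$$\int_Q\Big[\nu_k\big(F(\cdot,y_k,v)-F(\cdot,y_k,u_k)\big)+q_k\cdot(v-u_k)\Big]\ge-2\sigma_k|Q|.\tag{4.15}$$

*Step 4: Passage to the limit.* By Lemma 4.4, $q_k$ and $\mu_{i,k}=-b_i\,a_i\cdot q_k$ are bounded in $L^1$. So the functionals $z\mapsto\int_Qq_k\cdot\mathcal Lz$ are represented by a bounded sequence of measures. Since $\mathcal L^{-1}:L^p(Q)\to C(\overline Q)$ is compact, a subsequence of $q_k$ converges strongly in $L^{p'}$ to some $q$. We may also assume that $\nu_k\to\nu$, and that $\theta_k\to\theta$ and $\mu_{i,k}\to\mu_i$ weak-\*.

Equation (4.2b) and the inequality in (4.2a) follow. The support condition in (4.3) holds because $\mu_{i,k}=0$ wherever $g_i(y_k)\ge0$.

Concavity gives $|\gamma_\varepsilon(s)|\le|\min(s,0)|\,\gamma_\varepsilon'(s)$. Hence

$$\int_Q|q_k\cdot\beta_{\varepsilon_k}(y_k)|\le\|\psi(y_k)\|_\infty\sum_i\|\mu_{i,k}\|_{L^1}\longrightarrow0.$$

These products also converge weakly in $L^1$ to $-q\cdot\bar\xi$. So $q\cdot\bar\xi=0$.

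The limit of (4.15) holds for every $v\in\bigcup_kU_k$. Replacing $v$ by $\bar u$ outside an arbitrary measurable set makes it a pointwise inequality. Apply this to a countable, pointwise dense family of measurable selections of $\mathcal K_U$, each replaced by $\bar u$ where it differs from $\bar u$ by more than $k$. This gives (4.2c).

If $\nu=0$, then $|\theta_k|\to1$, while $\sup_{g\in\mathcal C}\langle\theta_k,g-\Phi(\bar y)\rangle\to0$. For a set $\mathcal C$ of finite codimension, these two properties exclude the weak-\* limit zero [15, Chapter 4, Lemma 3.6]. This proves (4.2a).

Finally, without state constraint we have $\theta_k=0$ and $\nu_k=1$. If also $f=0$, Lemma 4.4 with $E=0$ gives (4.4) in the limit. ∎

## 5. Examples

### 5.1. A quadratic problem on the circular cone

Let $K=\{z\in\mathbb R^3:z_0\ge(z_1^2+z_2^2)^{1/2}\}$. This cone is self-dual and is isometric to the cone of positive semidefinite $2\times2$ matrices. Take $f=0$, $y_o=0$, $U_{ad}=L^p(Q)$ and no state constraint. We use the model cost of [4],

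$$J(y,u)=\frac12\int_\Omega|y(T)-z_d|^2+\frac12\int_Q|u|^2.$$

Here (4.2c) means $q=-\bar u$. If the principle holds, testing (4.2b) with $\phi(x)\zeta(t)$ shows that $t\mapsto\int_\Omega\phi\,\bar u$ has bounded variation on $(0,T)$. For a polyhedral cone this is therefore true for every source $h\in L^p(Q)$.

**Theorem 5.1.** *For every sufficiently small $T$ there are $z_d\in C^\infty(\overline\Omega)$ and a source $h=\phi(x)H(t)$, with $H$ absolutely continuous on $[0,T]$, such that this problem has a unique optimal control $\bar u=-\phi(x)c(t)$. The curve $c$ is bounded and smooth on $(0,T]$, and its cluster set as $t\downarrow0$ is a circle of positive radius. In particular, the principle fails.*

*Proof. Step 1: The data.* Let $r\ge1$ be a constant, fixed in Step 3. For small $t>0$ put

$$\sigma=\frac1{\log(1/t)},\qquad\alpha=-\Big[(r+1)^2+\frac{2\sigma}r-\sigma^2\Big]^{1/2},\qquad k=\frac\sigma\alpha\Big(\frac1r-\sigma\Big).$$

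Since $t\sigma'=\sigma^2$, we have

$$t\alpha'=\sigma k,\qquad t\sigma'+\alpha k=\sigma/r.\tag{5.1}$$

Let $\vartheta$ solve $t\vartheta'=\sqrt2\,k$. Then $\vartheta(t)\sim\frac{\sqrt2}{r(r+1)}\log\log(1/t)\to\infty$ as $t\downarrow0$. The orthonormal frame

$$b=\frac{(1,\cos\vartheta,\sin\vartheta)}{\sqrt2},\qquad a=\frac{(1,-\cos\vartheta,-\sin\vartheta)}{\sqrt2},\qquad\tau=(0,-\sin\vartheta,\cos\vartheta)$$

satisfies $tb'=k\tau$, $ta'=-k\tau$ and $t\tau'=k(a-b)$. Define

$$c=e^{\lambda_1t}(\alpha b+\sigma\tau),\qquad H=r(1+\lambda_1t)b+rk\tau+c-a.$$

Then $\bar y=rt\phi b$, $\bar\xi=\phi a$ and $\bar u=-\phi c$ solve (3.1). Put $z_d=\bar y(T)-\phi c(T)$. Since $c=-(r+1)b+o(1)$, the cluster set of $c$ is a circle.

We have $H=-(\sqrt2,0,0)+\gamma b+\chi\tau$, where

$$\gamma=r+1+r\lambda_1t+e^{\lambda_1t}\alpha,\qquad\chi=rk+e^{\lambda_1t}\sigma.$$

Both coefficients are smooth functions of $(t,\sigma)$ that vanish at $(0,0)$. Hence $|H'|\le C(1+\sigma^2/t)$, which is integrable.

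Set $\Pi=\mathcal L\bar y-h=\phi(a-c)$. By (5.1),

$$rt\,\mathcal L^*\Pi=\phi\,(\chi\tau+\kappa a),\qquad\kappa=r(\lambda_1t+e^{\lambda_1t}\sigma k).\tag{5.2}$$

Given $r$, we take $T$ so small that $|H|\le2$ and $|\chi|+|\kappa|\le\frac12$ on $(0,T]$.

*Step 2: A pointwise inequality.* For $z\in K$ let

$$G(t,z)=\sup\{-\zeta\cdot H(t)-\tfrac12|\zeta|^2:\ \zeta\in K,\ \zeta\cdot z=0\}.$$

This function is homogeneous of degree zero in $z$, and $G(t,b)=\frac12$. We claim that there is an absolute constant $C_0$ with

$$G(t,z)-\tfrac12\le(\chi\tau+\kappa a)\cdot(z-b)+C_0|z-b|^2\qquad(z\in K).\tag{5.3}$$

If $|z-b|\ge\frac12$, this follows from $G\le2$, provided $C_0\ge7$. If $|z-b|<\frac12$ and $z$ is interior, it follows from $G=0$.

Now let $z\in\partial K$ with $|z-b|<\frac12$, and put $D=\operatorname{diag}(1,-1,-1)$. The admissible $\zeta$ are the nonnegative multiples of $Dz$, so

$$G(t,z)\le\frac{(H\cdot Dz)^2}{2|z|^2}.$$

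At $b$, the right side has value $\frac12$ and gradient $\chi\tau-(H\cdot b)a$. Its Hessian is bounded on $B(b,\frac12)$ by an absolute constant. Finally, $Dz\cdot z=0$ and $Db=a$ give $|a\cdot(z-b)|\le\frac12|z-b|^2$. So the coefficient of $a$ may be changed to $\kappa$, and Taylor's formula proves (5.3).

*Step 3: Optimality.* Let $(y,u,\xi)$ solve (3.1), and put $w=y-\bar y$. By Lemma 3.1(i),

$$\tfrac12|u|^2=\tfrac12|\mathcal Ly-h|^2-\xi\cdot\mathcal Ly+\xi\cdot h+\tfrac12|\xi|^2\ge\tfrac12|\mathcal Ly-h|^2-\phi^2G(t,y),$$

with equality for $(\bar y,\bar u,\bar\xi)$. Expand the squares and integrate $\Pi\cdot\mathcal Lw$ by parts. The terms at time $T$ are

$$\int_\Omega\phi\,a(T)\cdot y(T)+\tfrac12\|w(T)\|_{L^2}^2\ge0.$$

Use (5.2), and (5.3) with $z=y/(rt\phi)$. We obtain

$$J(y,u)-J(\bar y,\bar u)\ge\frac12\|\mathcal Lw\|^2_{L^2(Q)}-\frac{C_0}{r^2}\Big\|\frac wt\Big\|^2_{L^2(Q)}.$$

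Since $w\in Z$, Hardy's inequality gives $\|w/t\|_{L^2}\le2\|w_t\|_{L^2}\le2\|\mathcal Lw\|_{L^2}$. With $r^2=16C_0$, the right side is at least $\frac14\|\mathcal Lw\|_{L^2}^2$.

So $\bar u$ is optimal, and every optimal state equals $\bar y$. For any control with this state, $u-\bar u$ is parallel to $a$, hence orthogonal to $\bar u$. Equality of the costs then forces $u=\bar u$. ∎

*Remark 5.1.* This also gives a scalar example for the general convex functionals $\varphi$ allowed in [4, (A3)]. Let $\Omega$ be a ball in $\mathbb R^3$, and let $e_0,e_1,e_2$ be an orthonormal basis of its second Dirichlet eigenspace, with eigenvalue $\lambda_2$. Let $\varphi$ be the indicator function of $\{y:(\int_\Omega ye_i)_i\in K\}$, and take $h$ and $z_d$ in this eigenspace. The inequality splits into $Y'+\lambda_2Y=U+H+\Xi$ in $\mathbb R^3$ and a heat equation with zero data on the orthogonal complement. The proof above applies with $\lambda_2$ in place of $\lambda_1$. Taking $u+h$ as the control moves the source into the cost.

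### 5.2. A convex set with $C^2$ boundary

For sweeping processes, a single $C^2$ inequality leads to an adjoint arc of bounded variation [11]. Diffusion creates a further obstruction.

**Theorem 5.2.** *Let $K=\{z\in\mathbb R^2:z_2\ge g(z_1)\}$, where $g\in C^2(\mathbb R)$ is convex, $g(0)=0$, and $g''$ has infinite variation on $[0,1]$. There is a problem satisfying (A1)–(A5), without state constraint, whose unique solution is independent of time and does not satisfy the principle.*

*Proof.* Choose $\sigma\in C_c^\infty(\Omega)$ which, on an open cube $D\Subset\Omega$, is an affine function of $x_1$ whose range contains $[0,1]$. Put $f=0$, $h=0$, $L=0$ and

$$y_o=\bar y=(\sigma,g(\sigma)),\qquad\bar\xi=(-g'(\sigma),1),\qquad\bar u=-\Delta\bar y-\bar\xi,\qquad\mathcal K_U=\overline B(\bar u,\rho).$$

Apply Theorem 3.1 with an exponent larger than $n+2$. It shows that the admissible states and their spatial gradients tend uniformly to $\bar y$ and $\nabla\bar y$ as $\rho\to0$.

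Let $d=y_2-g(y_1)\ge0$. Where $d>0$ we have $\xi=0$, and so

$$\mathcal Ld=(-g'(y_1),1)\cdot u+g''(y_1)|\nabla y_1|^2.$$

At $(\bar y,\bar u)$ the right side equals $-|\bar\xi|^2\le-1$. For small $\rho$ it is therefore negative. Thus $\int_Qd\,\mathcal Ld\le0$, and $d=0$. Every admissible state stays on $\partial K$.

Let $s$ be the primitive of $(1+g'^2)^{1/2}$ that vanishes at $0$, and let $\tau=(1,g')/s'$ be the unit tangent. For an admissible state,

$$\mathcal L[s(y_1)]=\tau(y_1)\cdot\mathcal Ly=\tau(y_1)\cdot u.$$

Take $\chi\in C_c^\infty(Q)$ equal to $1$ on $D\times(T/3,2T/3)$, and set

$$F=\tfrac12|u-\bar u|^2+s(y_1)\,\mathcal L^*\chi-\chi\,\tau(y_1)\cdot u.$$

Then $J=\frac12\|u-\bar u\|_{L^2}^2$ on admissible pairs, so $\bar u$ is the unique optimal control.

Condition (4.2c) forces $q=\chi\,\tau(\sigma)$. If $\mathcal L^*q$ were a measure, $\tau'$ would have bounded variation on $[0,1]$. So would $g''=(1+g'^2)^{3/2}\tau_2'$, contrary to the assumption. ∎

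## 6. Conclusion

Among solid cones, a nondegenerate Pontryagin principle with a measure multiplier extends from the scalar obstacle problem exactly to the polyhedral ones. In the basic case, $\Lambda(K)$ is the best constant in the estimate for that measure. For any other solid cone, a principle valid under (A1)–(A5) must admit distributions that are not measures.

We have not characterized the admissible convex sets that are not cones. Theorem 5.2 shows that the answer will differ from the finite-dimensional one. We also do not know whether the behaviour in Theorem 5.1 can occur with a source that is smooth up to $t=0$.

## References

[1] I. Amemiya, T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[2] V. Barbu, *Analysis and Control of Nonlinear Infinite Dimensional Systems*, Academic Press, 1993.

[3] M. Bergounioux, F. Mignot, *Optimal control of obstacle problems: existence of Lagrange multipliers*, ESAIM Control Optim. Calc. Var. 5 (2000), 45–70.

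[4] M. Bergounioux, H. Zidani, *Pontryagin maximum principle for optimal control of variational inequalities*, SIAM J. Control Optim. 37 (1999), 1273–1290.

[5] J. F. Bonnans, E. Casas, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim. 33 (1995).

[6] J. F. Bonnans, D. Tiba, *Pontryagin's principle in the control of semilinear elliptic variational inequalities*, Appl. Math. Optim. 23 (1991), 299–312.

[7] H. Brezis, *Problèmes unilatéraux*, J. Math. Pures Appl. 51 (1972), 1–168.

[8] A. P. Calderón, A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math. 20 (1961), 171–225.

[9] S. Chamoun, V. Zeidan, *Optimal control for coupled sweeping processes under minimal assumptions*, arXiv:2409.07722.

[10] C. Christof, *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim. 57 (2019).

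[11] M. d. R. de Pinho, M. M. A. Ferreira, G. Smirnov, *A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set*, arXiv:2301.13620.

[12] P. Dupuis, H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep. 35 (1991), 31–62.

[13] M. H. Farshbaf-Shaker, C. Hecht, *Optimal control of elastic vector-valued Allen–Cahn variational inequalities*, Universität Regensburg, Preprint 16/2013.

[14] C. S. Güntürk, N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements*, preprint, 2019.

[15] X. Li, J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, 1995.

[16] I. Neitzel, G. Wachsmuth, *First-order conditions for the optimal control of the obstacle problem with state constraints*, arXiv:2012.15324.

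[17] C. Nour, V. Zeidan, *Pontryagin-type maximum principle for a controlled sweeping process with nonsmooth and unbounded sweeping set*, arXiv:2302.07383.

[18] A. Vladimirov, L. Elsner, W.-J. Beyn, *Stability and paracontractivity of discrete linear inclusions*, Linear Algebra Appl. 312 (2000), 125–134.
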